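# Matching Consistent Marginals on Label Graphs is as Hard to Approximate as MAP Inference, under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding turns local marginals into pseudo-samples, and for consistent marginals it has been observed to work without hard inference. We determine how far this can go in the worst case, assuming the Unique Games Conjecture and NP ⊄ BPP. For every finite family of local features, the best error to which polynomial-time algorithms can match *exactly consistent* marginals on general label graphs equals the best additive error of polynomial-time MAP inference. Herding with an approximate maximizer comes arbitrarily close to this error, which is about 0.10526 for binary segmentation features. The main step is a randomized reduction showing that unique games stay hard when a random labeling is promised to satisfy each individual constraint with probability near one.

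## 1. Introduction

Many labeling problems come with good local classifiers and an intractable global model. Chen, Gelfand, Fowlkes and Welling [8] proposed to skip the global model. They treat the local predictions as marginals and use herding [25] to generate labelings that reproduce them on average. With exact maximization, the averages converge to the projection of the input onto the marginal polytope. They also observe that cheap maximization often suffices for consistent inputs, and they anticipate a tradeoff between accuracy and computation in general.

This raises a basic question. Is matching consistent marginals easier than MAP inference? It could be, because true marginals carry a lot of information. The marginals of a single labeling reveal that labeling, however hard it was to find.

Deciding consistency exactly is NP-complete [18]. The reductions from inference to marginal problems in [6, 17, 22] need an error that shrinks with the size of the model. Hardness for a small constant error follows from gap 3-coloring by permuting the colors at random. Feige and Kilian [12] developed this kind of randomization for the fractional chromatic number, and Ullman and Vadhan [24] proved cryptographic hardness of matching marginals under a privacy requirement. None of these results identifies the best achievable error for consistent marginals.

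For MAP inference the best error is known under the Unique Games Conjecture (UGC) [14, 15, 19]. However, even the good instances in those reductions have an unknown set of violated constraints. They yield marginals that are nearly consistent on average and may be badly wrong in places. An algorithm designed for consistent inputs is free to fail on them.

We remove this obstacle. We show that UGC implies a uniform version of itself, in which every constraint is satisfied with probability near one. It follows that, under UGC and NP ⊄ BPP, the promise of consistency does not improve the worst-case accuracy for any finite feature family, and that herding is optimal up to an arbitrarily small constant. The same reduction gives conditional hardness results for fractional cut covers and fractional colorings.

To our knowledge the uniform version has not been derived from UGC before. The strong form of Khot and Regev [16] still leaves an exceptional set of vertices. Dinur and Kol [9] posed a related covering version as a separate conjecture. It asks for a number of labelings independent of the soundness, which we do not obtain.

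Our proof borrows noisy products of graphs [21], random sparsification [1, 23], the deletion of short cycles [11] and shifting [3]. What is new is that the noise makes the unknown violations sparse along every long path, so that they can be spread over the whole graph.

## 2. Marginals and Maximization

Fix a label set $[K]$, a region size $r\ge2$, and a finite family $\Psi$ of rational-valued functions $[K]^r\to[0,1]$. A function may ignore some of its arguments. A *model* has $m$ regions $\alpha$, each an $r$-tuple of variables with a feature $\psi_\alpha\in\Psi$. Its marginal polytope $\mathcal M$ is the convex hull of the vectors $\boldsymbol\psi(\mathbf y)=(\psi_\alpha(\mathbf y_\alpha))_\alpha$.

The local classifiers supply rational probability tables $p_\alpha$ on $[K]^r$, with moments $\bar\psi_\alpha=\mathbb E_{p_\alpha}[\psi_\alpha]$. The tables are *consistent* if they are the marginals of one joint distribution. We measure errors per feature:

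$$|\mathbf x|_1=\frac1m\sum_\alpha|x_\alpha|\ \le\ |\mathbf x|_2=\Big(\frac1m\sum_\alpha x_\alpha^2\Big)^{1/2}.$$

Double bars denote the usual unnormalized norms.

### 2.1. Herding with Approximate Maximization

A *$\gamma$-maximizer* is a randomized polynomial-time algorithm that, given a model and weights $\mathbf w$, returns with probability at least $2/3$ a labeling $\mathbf y$ with

$$\mathbf w\cdot\boldsymbol\psi(\mathbf y)\ \ge\ \max_{\mathbf y'}\mathbf w\cdot\boldsymbol\psi(\mathbf y')-\gamma\|\mathbf w\|_1. \tag{1}$$

Taking the best of several runs makes the failure probability as small as desired.

Herding starts from $\mathbf w^0=0$, obtains $\mathbf y^t$ by maximizing with weights $\mathbf w^{t-1}$, and updates

$$\mathbf w^t=\mathbf w^{t-1}+\bar{\boldsymbol\psi}-\boldsymbol\psi(\mathbf y^t). \tag{2}$$

Let $\tilde{\boldsymbol\psi}^T$ be the average of $\boldsymbol\psi(\mathbf y^1),\dots,\boldsymbol\psi(\mathbf y^T)$. Let $\bar{\boldsymbol\psi}_{\mathcal M}$ be the projection of $\bar{\boldsymbol\psi}$ onto $\mathcal M$, and put $d=|\bar{\boldsymbol\psi}-\bar{\boldsymbol\psi}_{\mathcal M}|_2$. The following bound is a standard approachability argument (compare [2, 5, 7]).

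**Proposition 1.** *If every maximization satisfies Eqn. 1, then $|\tilde{\boldsymbol\psi}^T-\bar{\boldsymbol\psi}|_2\le d+\gamma+T^{-1/2}$.*

*Proof.* Put $x_t=|\mathbf w^t|_2=t\,|\tilde{\boldsymbol\psi}^t-\bar{\boldsymbol\psi}|_2$. By Eqn. 1 and Cauchy–Schwarz,

$$\mathbf w^{t-1}\cdot(\bar{\boldsymbol\psi}-\boldsymbol\psi(\mathbf y^t))\le\mathbf w^{t-1}\cdot(\bar{\boldsymbol\psi}-\bar{\boldsymbol\psi}_{\mathcal M})+\gamma\|\mathbf w^{t-1}\|_1\le m(d+\gamma)x_{t-1}.$$

Hence $x_t^2\le(x_{t-1}+d+\gamma)^2+1$. Induction gives $x_t\le(d+\gamma)t+\sqrt t$. □

### 2.2. The Limit of MAP Inference

A *unique game* is a weighted graph with a finite alphabet $\Sigma$. Each edge $(u,v,\pi)$ carries a permutation $\pi$ of $\Sigma$, and is read backwards as $(v,u,\pi^{-1})$. A labeling $L$ satisfies the edge if $L(v)=\pi(L(u))$. The *value* of the game is the largest fraction of the weight that one labeling satisfies.

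UGC [14] states that for all $\varepsilon,\delta>0$ there is an alphabet for which it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $\delta$. Below, *hard* means NP-hard under randomized polynomial-time reductions that err with probability at most $1/3$.

A *test* specifies, for each $\Sigma$, a finitely supported rational distribution on tuples $(f,z_1,\dots,z_r)$. Here $f:[K]^r\to[-1,1]$ is a payoff and $z_i\in[K]^\Sigma$. The *composition* of a test with a game has variables $(v,z)$, where $v$ is a vertex and $z\in[K]^\Sigma$. A random region of the composition is drawn as follows.

1. Pick a vertex $u$ in proportion to its degree.
2. Pick $r$ independent random edges $(u,v_i,\pi_i)$ at $u$.
3. Draw $(f,z_1,\dots,z_r)$ and output the region $\big((v_i,z_i\circ\pi_i^{-1})\big)_{i\le r}$ with payoff $f$.

The *ideal table* of this region is the law of $(z_1(\sigma),\dots,z_r(\sigma))$ for uniform $\sigma\in\Sigma$. We call the test a *$(c,s)$-test* if two conditions hold:

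- The expected payoff under the ideal tables is at least $c$.
- There is $\delta_0>0$, independent of $\Sigma$, such that for games of value at most $\delta_0$ every labeling of the variables has expected payoff at most $s$.

We call $\gamma$ a *threshold* for $\Psi$ if for every $\xi>0$ there are both a $(\gamma+\xi)$-maximizer and a $(c,s)$-test with payoffs in $\pm\Psi$ and $c-s\ge\gamma-\xi$.

**Theorem 2 (Raghavendra [19]; Raghavendra and Steurer [20]).** *Every finite family $\Psi$ has a threshold, namely the supremum of the additive integrality gaps of the basic semidefinite relaxation for payoffs in $\pm\Psi$.*

The test is from [19] and the maximizer is from [20]. Under UGC and NP ⊄ BPP, the threshold is the infimum of the $\gamma$ for which a $\gamma$-maximizer exists [19].

Tests are usually analyzed for bipartite games. For the loop-free games used here this makes no difference, because passing to the bipartite double cover multiplies the value by at most four.

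### 2.3. The Limit for Consistent Marginals

Our main result says that the same number governs the matching of consistent marginals.

**Theorem 3.** *Let $\gamma$ be a threshold for $\Psi$ and let $\xi>0$.*

*(a) Herding with a polynomial-time maximizer achieves $|\tilde{\boldsymbol\psi}^T-\bar{\boldsymbol\psi}|_2\le d+\gamma+\xi$ after $T=\lceil4/\xi^2\rceil$ steps, with probability at least $2/3$.*

*(b) Assume UGC. There are constants $\Delta$ and $b>0$ such that the following two cases are hard to distinguish, even if every variable lies in at most $\Delta$ regions and every table entry is at least $b$:*

- *the tables $p_\alpha$ are exactly consistent;*
- *every $\boldsymbol\mu\in\mathcal M$ has $|\boldsymbol\mu-\bar{\boldsymbol\psi}|_1\ge\gamma-\xi$.*

Part (a) is Proposition 1 with a $(\gamma+\xi/2)$-maximizer. Part (b) is the new statement, and is proved in appendix B.

The error of a list of labelings can be checked directly. An algorithm that matches all consistent inputs to within $\gamma-2\xi$, in either norm, would therefore separate the two cases. Under UGC and NP ⊄ BPP no such polynomial-time algorithm exists, whether it uses herding, a trained CRF or any other method.

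The proof of (b) rests on a result about unique games. Call a game *$\eta$-uniformly satisfiable* if there is a random labeling $L$ such that $L(v)$ is uniform on $\Sigma$ for every vertex $v$, and

$$\Pr[L\text{ satisfies }e]\ge1-\eta\qquad\text{for every edge }e.$$

**Theorem 4.** *Assume UGC and let $\eta,\delta\in(0,1)$. There are arbitrarily large alphabets $\Sigma$ for which a randomized polynomial-time reduction maps SAT formulas to unweighted unique games on simple graphs, with the following guarantee. With probability at least $0.95$, a satisfiable formula gives an $\eta$-uniformly satisfiable game, and an unsatisfiable formula gives a game of value at most $\delta$.*

The proof is in appendix A. We play $R$ copies of a game side by side and let a labeling choose which copy to answer. A random choice handles every edge that is violated in few copies. We also refresh each copy with a small probability along every edge, so a walk is very unlikely to keep meeting edges that are violated in many copies. In a sparse random sample of the game, those edges can then be turned into bridges by rare cuts, and bridges can always be satisfied.

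## 3. Application: Image Segmentation

The foreground/background model of [8], without replicated classes, has labels $\{0,1\}$ and features $\mathbb I[y_i=1]$ and $\mathbb I[y_i\ne y_j]$. Its threshold has a closed form.

**Corollary 5.** *For these features, Theorem 3 holds with*

$$\gamma^*=\max_{0\le\theta\le\pi}\Big|\frac{1-\cos\theta}{2}-\frac\theta\pi\Big|=\frac12\sqrt{1-\frac4{\pi^2}}-\frac1\pi\arccos\frac2\pi\approx0.10526.$$

*Proof.* We check that $\gamma^*$ is a threshold. Add a reference node with label $0$, so that every feature is a boundary feature. In the relaxation of Goemans and Williamson [13], an edge whose vectors form an angle $\theta$ has feature value $(1-\cos\theta)/2$. A random hyperplane cuts it with probability $\theta/\pi$. The expected loss is therefore at most $\gamma^*\|\mathbf w\|_1$, whatever the signs of the weights. Repetition gives a $(\gamma^*+\xi)$-maximizer.

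For the test, let $z_1$ be uniform, let $z_2$ flip each bit of $z_1$ independently with probability $c\in(1/2,1)$, and use the payoff $\mathbb I[y_1\ne y_2]$. Khot, Kindler, Mossel and O'Donnell [15] prove that this is a $(c,s)$-test for every $s>\arccos(1-2c)/\pi$. Write $c=(1-\cos\theta)/2$. The gap approaches $\gamma^*$ at the obtuse angle with $\sin\theta=2/\pi$. □

Thus, under our assumptions, classifiers that report the exact marginals of a true distribution can still force an average error arbitrarily close to $\gamma^*$ in the boundary probabilities.

This is a worst-case statement about general label graphs. On planar graphs, Baker's method [3] gives a $\gamma$-maximizer for every $\gamma>0$. There Proposition 1 lets herding match consistent marginals to any fixed accuracy in polynomial time.

## 4. Application: Cuts and Colorings

Two classical graph parameters are also marginal problems. The *fractional cut cover number* is $1/x$ for the largest $x$ such that some random cut contains every edge with probability at least $x$. The *fractional chromatic number* $\chi_f$ is $1/x$ for the largest $x$ such that some random independent set contains every vertex with probability at least $x$.

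**Corollary 6.** *Assume UGC and let $\varepsilon>0$.*

*(a) It is hard to approximate the fractional cut cover number within a factor $1/\alpha_{GW}-\varepsilon$, where $\alpha_{GW}\approx0.878$ is the Goemans–Williamson constant.*

*(b) For every constant $C>2+\varepsilon$, it is hard to distinguish $\chi_f\le2+\varepsilon$ from $\chi_f\ge C$.*

The proof is in appendix C. Part (a) matches the approximation factor in [4]. Part (b) concerns the whole graph, whereas the UGC-based coloring result of [10] allows a small fraction of the vertices to be discarded. The constant $2$ is optimal, since every graph with an edge has $\chi_f\ge2$.

## 5. Conclusion

Under UGC and NP ⊄ BPP, matching consistent marginals and MAP inference have the same worst-case additive accuracy on general label graphs, for every finite feature family. Herding converts the best maximizers into the best methods for integrating local classifiers. A guarantee that local maximization does better must therefore use more than consistency, for example the geometry of the label graph or a restricted class of marginals.

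## A. Proof of Theorem 4

A game is *linear* if its alphabet is $\mathbb Z_k$ and its constraints have the form $\ell(v)=\ell(u)+h$. We use the following consequence of UGC, proved in [15].

> For every $\varepsilon>0$ there is $a>0$ such that, for all sufficiently large $k$, it is NP-hard to distinguish linear games over $\mathbb Z_k$ of value at least $1-\varepsilon$ from those of value at most $k^{-a}$.

We may assume that there are no loops. Indeed, a loop is satisfied by all labelings or by none. If loops have weight above $\varepsilon+k^{-a}$, they decide the instance. Otherwise deleting them at most doubles both parameters.

Choose the constants

$$\lambda=\eta/8,\qquad\varepsilon=\lambda^2/4,\qquad\rho=\lceil1/\lambda\rceil,$$

$$D=\lceil40\delta^{-2}\ln k\rceil,\qquad R=\lceil\rho\lambda^{-2}\ln(32D^2)\rceil.$$

The exponent $a$ depends only on $\eta$, and $R=O(\log\log k)$. So every sufficiently large constant $k$ satisfies

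$$k\ge\max(R,100),\qquad R(4k^{-a}+1/k)\le\delta/4. \tag{3}$$

### A.1. The Construction

Let $G$ be the given linear game, with vertex set $V$ and no isolated vertices. A random edge of $G$ is drawn by weight and given a random direction. Let $\nu$ be the law of either endpoint.

**Noise.** An edge of the game $G'$ is, with probability $1-\lambda$, a random edge of $G$. Otherwise it is a *noise edge*, which has two independent endpoints drawn from $\nu$ and an independent uniform shift $h$.

**Sum.** The game $H$ has vertex set $V^R$ and alphabet $\Sigma=[R]\times\mathbb Z_k$. An edge consists of $R$ independent edges $(u_j,v_j,h_j)$ of $G'$. It joins $\mathbf u$ to $\mathbf v$ and carries the permutation $(j,x)\mapsto(j,x+h_j)$.

**Sampling.** Put

$$N=|V|^R,\qquad g=\lceil\log_2(400N)\rceil,\qquad W=N(4D)^g.$$

Since $R$ and $D$ are constants, $W$ is polynomial in $|V|$. Make $\lceil W\nu^{\otimes R}(\mathbf u)\rceil$ copies of each vertex $\mathbf u$, at most $2W$ in total. Draw $DW$ independent edges of $H$, and attach each end to an independent uniform copy of its endpoint.

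**Deletion.** Delete all edges that lie on a cycle of length at most $g$, including loops and parallel edges. The result is the output game $U$.

We first show that few edges are deleted. Let $P_H$ be the random walk operator of $H$. Consider $i$ distinct draws, with prescribed directions. They form a closed walk, in the given order, with probability at most $W^{-i}\operatorname{tr}(P_H^i)\le W^{-i}N$. This is because two ends at $\mathbf u$ receive the same copy with probability at most $1/(W\nu^{\otimes R}(\mathbf u))$.

There are at most $(2DW)^i$ choices of draws and directions. Every edge on a cycle of length $i$ is the first edge of such a closed walk. The expected number of deleted edges is therefore at most

$$N\sum_{i=1}^g(2D)^i\le2N(2D)^g=2^{1-g}W.$$

By Markov's inequality, at least half of the edges survive with probability at least $0.99$.

### A.2. Games of Small Value

Suppose that $G$ has value at most $k^{-a}$. Let $\operatorname{val}_2$ denote the value of a game when the two ends of a random edge may use two different labelings.

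Choosing between the two labelings by a fair coin at each vertex shows that $\operatorname{val}_2(G)\le4k^{-a}$. A noise edge is satisfied with probability $1/k$, so $\operatorname{val}_2(G')\le4k^{-a}+1/k$.

If an edge of $H$ is satisfied, then for some $j$ the second components of its two labels differ by $h_j$. Fix $j$ and condition on the other $R-1$ coordinate edges. The two second components are now functions of $u_j$ and of $v_j$ respectively. A union bound over $j$ and Eqn. 3 give

$$\operatorname{val}_2(H)\le R\operatorname{val}_2(G')\le\delta/4.$$

The copies at the two ends are chosen independently. So any fixed labeling of the copies satisfies a drawn edge with probability at most $\delta/4$. By Hoeffding's inequality, it satisfies more than a $\delta/2$ fraction of the draws with probability at most $\exp(-DW\delta^2/8)\le k^{-5W}$.

There are at most $(Rk)^{2W}\le k^{4W}$ labelings. With probability at least $0.99$, none of them exceeds $\delta/2$. If half of the edges also survive, then $U$ has value at most $\delta$.

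### A.3. Games of Large Value

Suppose now that a labeling $\ell$ satisfies a $1-\varepsilon$ fraction of $G$. Call a coordinate of an edge of $H$ *faulty* if it is a noise edge or is violated by $\ell$. Call the edge *bad* if more than $6\lambda R$ of its coordinates are faulty. Reversing an edge preserves both its distribution and these properties.

Define a self-adjoint operator on $L^2(\nu^{\otimes R})$ by

$$(BF)(\mathbf u)=\mathbb E\big[\mathbb I[\text{the edge is bad}]\,F(\mathbf v)\ \big|\ \mathbf u\big].$$

**Lemma 7.** $\|B\|\le e^{-\lambda^2R}$.

*Proof.* On $L^2(\nu)$, let $P$ be the random walk operator of $G$. Let $P_0$ be the part of $P$ that comes from violated edges, and let $J$ be the projection onto constants. Giving the faulty edges of $G'$ an extra factor $1+\lambda$ yields the self-adjoint operator

$$A=(1-\lambda)(P+\lambda P_0)+\lambda(1+\lambda)J.$$

Split $L^2(\nu)$ into the constants and their orthogonal complement, and bound the blocks of $A$.

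- On the constants, $\langle1,A1\rangle\le1+\lambda^2+\lambda\varepsilon$.
- On the complement, $J$ vanishes. Since $0\le P+\lambda P_0\le(1+\lambda)P$ entrywise, this block has norm at most $1-\lambda^2$.
- The off-diagonal part has norm at most $\lambda\|P_01\|\le\lambda\sqrt\varepsilon$, because $P_01$ takes values in $[0,1]$ and has mean at most $\varepsilon$.

Hence $\|A\|\le1+\lambda^2+\lambda\varepsilon+\lambda\sqrt\varepsilon\le1+2\lambda^2$.

By the definition of a bad edge, $0\le B\le(1+\lambda)^{-6\lambda R}A^{\otimes R}$ entrywise. Using $\ln(1+\lambda)\ge\lambda/2$, we obtain $\|B\|\le e^{-3\lambda^2R}e^{2\lambda^2R}$. □

**Lemma 8.** *With probability at least $0.99$, every path of $g$ edges in $U$ has fewer than $g/\rho$ bad edges.*

*Proof.* Fix $g$ distinct draws with directions, and a set $S\subseteq[g]$ with $|S|\ge g/\rho$. Put $T_i=B$ for $i\in S$ and $T_i=P_H$ otherwise. The probability that the draws form a walk that is bad at all positions in $S$ is at most

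$$W^{-(g-1)}\langle1,T_1\cdots T_g1\rangle\le W^{-(g-1)}\|B\|^{g/\rho}.$$

Lemma 7 and the choice of $R$ give $\|B\|^{1/\rho}\le1/(32D^2)$. Summing over the draws, the directions and $S$ bounds the failure probability by

$$(2DW)^g\,2^g\,W^{-(g-1)}(32D^2)^{-g}=N2^{-g}\le1/400.\qquad\square$$

**Lemma 9.** *Suppose a finite graph has no cycle of length at most $g$, and each path of $g$ edges has fewer than $g/\rho$ bad edges. Then there are edge sets $F_0,\dots,F_{\rho-1}$ such that each edge belongs to at most two of them, and each of them meets every cycle that contains a bad edge.*

*Proof.* Give a walk the score

$$\rho\cdot(\text{number of bad steps})-(\text{number of steps}).$$

For a directed edge $e$, let $\phi(e)$ be the largest score of a non-backtracking walk whose last step is $e$. This maximum exists. In a non-backtracking walk of more than $g$ steps, the first $g$ steps form a path of negative score and can be removed.

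If $e'$ follows $e$ without backtracking, then $\phi(e')\ge\phi(e)-1$. If $e'$ is also bad, then $\phi(e')\ge\phi(e)+\rho-1$.

Traverse a cycle as $e_1,\dots,e_n$ with $e_1$ bad. Then $\phi(e_1)\ge\phi(e_n)+\rho-1$. From $e_1$ to $e_n$ the integer $\phi$ falls by at most one per step. It therefore takes at least $\rho$ consecutive values, and so every residue modulo $\rho$.

Let $F_i$ consist of the edges for which at least one direction has $\phi\equiv i\pmod\rho$. These sets have both properties. □

We can now build the random labeling, assuming the conclusion of Lemma 8. Choose $i\in\{0,\dots,\rho-1\}$ and $j\in[R]$ independently and uniformly. Drop the edges of $F_i$. Also drop every edge that is not bad but is faulty in coordinate $j$. Each edge of $U$ is dropped with probability at most $2/\rho+6\lambda\le\eta$.

Label every copy of $\mathbf u$ by $(j,\ell(u_j))$. This satisfies all remaining edges that are not bad.

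By Lemma 9, each remaining bad edge is a bridge of the remaining graph. Adding a suitable constant to the second components of all labels on one side of the bridge satisfies it, and affects no other remaining edge. Doing this for each bad edge in turn satisfies all remaining edges.

Finally, add one independent uniform element of $\mathbb Z_k$ to all second components. The label of each vertex is then uniform on $\Sigma$. Hence $U$ is $\eta$-uniformly satisfiable, which proves Theorem 4. □

## B. Proof of Theorem 3(b)

Call a model *$\Delta$-sparse* if each region has $r$ distinct variables, two regions share at most one variable, and each variable lies in at most $\Delta$ regions. We first make the composition sparse, by a standard sampling argument. We then correct the small remaining errors exactly.

**Lemma 10.** *For all $K,r$ and $\xi\in(0,1)$ there is a constant $\Delta$ with the following property. Fix a $(c,s)$-test and an alphabet. From an unweighted game on a simple graph one can sample, in polynomial time, a $\Delta$-sparse model whose variables and regions are copies of those of the composition. With probability at least $0.9$:*

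*(i) the average payoff under the ideal tables is at least $c-\xi$;*

*(ii) if the game has value at most $\delta\le\delta_0$, then every labeling has average payoff at most $s+r^2\delta+\xi$.*

*Proof.* Suppose the composition has $n$ variables. Let $\omega(x)$ be the probability that a uniform position of a random region holds the variable $x$. For an integer constant $t$ chosen below, put $W=(t+1)n$ and $D=\lceil16\xi^{-2}\ln(2K)\rceil$.

Make $t+\lceil W\omega(x)\rceil$ copies of each $x$, at most $2W$ in total. Draw $DW$ regions independently, and replace each entry by an independent uniform copy.

Suppose the game has value at most $\delta\le\delta_0$, with $n'$ non-isolated vertices and edge set $E$. A spanning forest is satisfiable and has at least $n'/2$ edges. So two given neighbors $v_i,v_{i'}$ in the composition coincide with probability $n'/(2|E|)\le\delta$. A random region therefore repeats a variable with probability at most $r^2\delta/2$.

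Given a labeling of the copies, label each original variable by the label of an independent random copy. On regions without repetition, this gives the same expected payoff as our draw. Hence every labeling of the copies has expected payoff at most $s+r^2\delta$.

By Hoeffding's inequality, an empirical average of payoffs deviates from its mean by $\xi/2$ in a given direction with probability at most $\exp(-DW\xi^2/8)\le(2K)^{-2W}$. Apply this to the ideal payoff and to all labelings, of which there are at most $K^{2W}$. Then (i) and (ii) hold with $\xi/2$ in place of $\xi$, except with probability $2\cdot4^{-W}$.

Now delete every region that repeats a copy, shares two copies with another draw, or contains a copy lying in more than $\Delta$ draws. A given copy occurs in one draw with probability at most $r/W$. Two given distinct copies both occur with probability at most $r^2/(Wt)$. So a draw is deleted with probability at most

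$$r^2/t+r^4D/t+r^2D/\Delta.$$

Choose $t$ and $\Delta$ to make this at most $\xi/100$. With probability at least $0.96$, at most a $\xi/4$ fraction of the draws is deleted. This changes each average by at most $\xi/2$. □

**Lemma 11.** *In a $\Delta$-sparse model, let $q_\alpha$ be consistent tables, and let $\xi\in(0,1)$. Suppose each table $p^\circ_\alpha$ has the same single-variable marginals as $q_\alpha$, and differs from it by at most $\xi K^{-r}/(r\Delta)$ in each entry. Then the tables*

$$p_\alpha=(1-\xi)p^\circ_\alpha+\xi K^{-r} \tag{4}$$

*are consistent.*

*Proof.* Greedily color the regions with $C=r\Delta$ colors, so that regions of one color are disjoint. Each

$$q'_\alpha=K^{-r}+C\,\frac{1-\xi}{\xi}\,(p^\circ_\alpha-q_\alpha)$$

is a probability table with uniform single-variable marginals.

Define a joint distribution $Q'$ as follows. Pick a uniform color, sample the regions of that color independently from their tables $q'_\alpha$, and label all other variables independently and uniformly.

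A region of another color meets each sampled region in at most one variable, so its labels are independent and uniform. Thus $Q'$ has marginals $K^{-r}+\frac{1-\xi}{\xi}(p^\circ_\alpha-q_\alpha)$. If $Q$ has marginals $q_\alpha$, then $(1-\xi)Q+\xi Q'$ has marginals $p_\alpha$. □

*Proof of Theorem 3(b).* We may assume that $\xi\in(0,1)$ is rational. Choose the remaining constants in this order:

1. Take a $(c,s)$-test with payoffs in $\pm\Psi$ and $c-s\ge\gamma-\xi$.
2. Put $\delta=\min(\delta_0,\xi/r^2)$, and take $\Delta$ from Lemma 10.
3. Put $\eta=\xi K^{-r}/(r^2\Delta)$.

None of these choices depends on $\Sigma$. Apply Theorem 4 and then Lemma 10. Write the payoff of region $\alpha$ as $w_\alpha\psi_\alpha$ with $w_\alpha=\pm1$, and let $p^\circ_\alpha$ be its ideal table. Output the tables of Eqn. 4, whose entries are at least $b=\xi K^{-r}$. Both random steps succeed with probability at least $0.85$.

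Suppose the game is $\eta$-uniformly satisfiable, by a random labeling $L$. Give every copy of $(v,z)$ the label

$$y(v,z)=z(L(v)), \tag{5}$$

and let $q_\alpha$ be the resulting tables, which are consistent.

Each $L(v)$ is uniform, so $q_\alpha$ and $p^\circ_\alpha$ have the same single-variable marginals. With probability at least $1-r\eta$, all $r$ edges that define $\alpha$ are satisfied. The labels of $\alpha$ are then $(z_i(L(u)))_{i\le r}$, and the unconditional law of this tuple is $p^\circ_\alpha$. So the two tables differ by at most $r\eta$ in each entry. By Lemma 11, the output is exactly consistent.

Suppose instead that the game has value at most $\delta$. Passing from $p^\circ_\alpha$ to $p_\alpha$ changes each moment by at most $\xi$. For every $\boldsymbol\mu\in\mathcal M$, Lemma 10 gives

$$|\bar{\boldsymbol\psi}-\boldsymbol\mu|_1\ge\frac1m\sum_\alpha w_\alpha(\bar\psi_\alpha-\mu_\alpha)\ge(c-2\xi)-(s+2\xi)\ge\gamma-5\xi.$$

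Replacing $\xi$ by $\xi/5$ completes the proof. □

## C. Proof of Corollary 6

**(a)** Take the $(c,s)$-test from section 3 and a small $\xi>0$. Compose it with the game of Theorem 4, using $\eta\le\xi$, $\delta\le\min(\xi,\delta_0)$ and a large alphabet. View the regions as weighted edges.

Delete the loops, and delete the edges whose strings $z_1,z_2$ differ in fewer than $(c-\xi)|\Sigma|$ positions. For large $\Sigma$ the latter have weight at most $\xi$, by Chebyshev's inequality.

In the uniformly satisfiable case, Eqn. 5 cuts every remaining edge with probability at least $c-3\xi$.

In the other case, loops have weight at most $\delta$, as in the proof of Lemma 10. The remaining weight is thus at least $1-2\xi$, while every cut has weight at most $s$. So every random cut contains some edge with probability at most $s/(1-2\xi)$.

The ratio between the two cases can be brought arbitrarily close to $\max_c\pi c/\arccos(1-2c)=1/\alpha_{GW}$.

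**(b)** Let the pairs $(z_1(\sigma),z_2(\sigma))$ be independent. Each equals $(1,0)$ or $(0,1)$ with probability $1/2-\xi$ apiece, and $(0,0)$ otherwise. The soundness analysis of Austrin, Khot and Safra [1] gives the following statement for this test.

> For every $\beta>0$ there are $\kappa\in(0,1)$ and $\delta_0>0$ such that, for games of value at most $\delta_0$, every labeling of the composition with $\mathbb E[y_1]\ge\beta$ has $\mathbb E[y_1y_2]\ge\kappa$.

With the payoff $\kappa y_1-y_1y_2$ we may therefore take $s=\kappa\beta$. Let $\Delta$ be given by Lemma 10 with accuracy $\kappa\beta$. Apply Theorem 4 with $\delta=\min(\delta_0,\kappa\beta/4)$, $\eta=\xi/\Delta$ and a large alphabet, and then sample a graph by Lemma 10.

Give each vertex a weight equal to the fraction of edges of which it is the first endpoint. Delete the copies of those $(v,z)$ for which $z$ has fewer than $(1/2-2\xi)|\Sigma|$ ones. For large $\Sigma$, the inequalities of Chebyshev and Markov show that at least half of the weight remains, with an additional failure probability of at most $0.01$.

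If the game has value at most $\delta$, Lemma 10(ii) shows that every independent set has weight at most $3\beta$. Hence $\chi_f\ge1/(6\beta)$.

If the game is uniformly satisfiable, consider the set of vertices labeled $1$ by Eqn. 5. It contains each remaining vertex with probability at least $1/2-2\xi$. It contains both ends of a given edge with probability at most $2\eta$. Removing the ends of all such edges leaves an independent set that contains each vertex with probability at least $1/2-4\xi$. Hence $\chi_f\le2/(1-8\xi)$.

Taking $\xi$ and $\beta$ small proves the claim. □
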